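# A triply exponential case of pushdown module checking with visible stack depth

Claude

*Autonomous unpublished manuscript*

**Abstract.** Pushdown module checking (PMC) against CTL is in 2EXPTIME if the environment sees the stack, and undecidable if it is only guaranteed to see the stack depth. We ask whether, for a particular specification, hiding stack symbols can make PMC strictly harder and still leave it decidable. It can. For open pushdown systems with visible stack depth, PMC against the fixed formula $\mathsf{EF}(g\wedge\mathsf{AG}\neg p)$ is 3EXPTIME-complete. Hardness holds already for stable systems that have only environment configurations and hide a single mark in the stack. The same formula gives an EXPTIME-complete problem under perfect information, a 2EXPTIME-complete one with a visible stack, and an undecidable one without restrictions. With visible depth, decidability extends to all positive Boolean combinations of formulas $\theta$, $\mathsf{EF}\theta$ and $\mathsf E\chi$, where $\theta$ is universal and $\chi$ is linear-time. PMC against this fragment is 3EXPTIME-complete within CTL and 4EXPTIME-complete within CTL\*.

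## 1 Introduction

**Module checking.** An open system has to meet its specification whichever choices its environment offers. Module checking [KVW01] makes this precise for branching time: an environment prunes the computation tree at the nodes it controls, and every pruned tree must satisfy the formula. Under imperfect information [KV97], the pruning must treat indistinguishable histories alike.

**Hiding information in pushdown systems.** For open pushdown systems (OPDs), the difficulty of module checking depends on what is hidden. With perfect information, PMC against a fixed CTL formula is in EXPTIME [BMP10]. PMC against CTL is in 2EXPTIME if only the control is partly hidden, and undecidable if the stack may be hidden too [ALMSV13].

Bozzelli [Boz11] proved that a fixed formula attains the 2EXPTIME bound. She also studied the intermediate case in which the environment sees the depth of the stack but not all of its content. There PMC against CTL is undecidable, even for *stable* OPDs with only environment configurations. Her positive results on PMC concern formulas with one kind of path quantifier. For ACTL the problem is ordinary model checking, and for ECTL it is in 2EXPTIME on the subclass just mentioned. The later decidability results that we know of keep the stack visible [MMS20, BMP20] or restrict the players to memoryless strategies [CSW17].

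In these results on PMC, hiding stack symbols either leaves the problem in 2EXPTIME or makes it undecidable. We ask whether anything lies in between. *Is there a specification for which hiding stack symbols has a finite but nonzero cost?*

**Our contribution.** Consider the formula
$$\varphi_0=\mathsf{EF}(g\wedge \mathsf{AG}\,\neg p).$$
It fails exactly when some environment achieves $\mathsf{AG}(g\to\mathsf{EF}\,p)$, so that every request $g$ can be followed by a grant $p$. We determine the complexity of PMC against $\varphi_0$ in all four settings.

| Class of OPDs | PMC against $\varphi_0$ |
|---|---|
| perfect information | EXPTIME-complete |
| visible stack content | 2EXPTIME-complete |
| **visible stack depth** | **3EXPTIME-complete** |
| unrestricted | undecidable |

The other rows follow quickly from known results and our constructions, so the third row is the main one. It follows from two theorems.

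- With visible stack depth, PMC against $\varphi_0$ is 3EXPTIME-hard. This holds even for stable OPDs with only environment configurations, and even if the only hidden information in the stack is one mark (Theorem 1).
- With visible stack depth, PMC is decidable for all positive Boolean combinations of formulas $\theta$, $\mathsf{EF}\theta$ and $\mathsf E\chi$, with $\theta$ in ACTL\* and $\chi$ in LTL. Stability is not required, and system configurations are allowed. The problem is in 3EXPTIME for the CTL formulas of this fragment and for each fixed formula of it, and in 4EXPTIME in general (Theorem 2). Both bounds are tight (Theorem 1).

The obstacle to decidability is that the environment's knowledge is an unbounded set of stacks. Each of them may need its own path to $p$, and that path may depend on the whole stack. We handle this with pushdown games in which one player may rewrite the hidden part of the entire stack. We show that such moves can be eliminated at the cost of one exponential (Theorem 3).

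Several ingredients come from earlier work. The hidden mark and the numbered blocks appear in [Boz11], whose undecidability proof builds on [ACM06]. Secretly monitoring one tape cell goes back to Reif [Rei84]. Pairing the knowledge with an actual state is familiar from finite games [CDHR06]. We also use the summaries of Alur and Madhusudan [AM04] and the stair conditions of Löding, Madhusudan and Serre [LMS04]. The proof of Theorem 3 adapts Walukiewicz's claims about return states [Wal01]. Reachability for pushdown systems that rewrite their whole stack was studied in [UM13].

## 2 Preliminaries

### 2.1 Open pushdown systems and strategy trees

We use the model of [Boz11], but write stacks with the top on the right. An OPD $\mathcal S=\langle AP,Q,q_0,\Gamma,\flat,\Delta,\mu,Env\rangle$ has finite sets $AP$ of propositions, $Q$ of control states and $\Gamma$ of stack symbols, and a bottom symbol $\flat$. The set $\Delta$ consists of internal transitions $q\to q'$, push transitions $q\xrightarrow{\mathrm{push}(\gamma)}q'$ and pop transitions $q\xrightarrow{\mathrm{pop}(\gamma)}q'$. Popping $\flat$ leaves it in place. A configuration with control state $q$ and top symbol $\gamma$ has label $\mu(q,\gamma)\subseteq AP$. It is an *environment* configuration if $(q,\gamma)\in Env$, and a *system* configuration otherwise.

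Control states and stack symbols have *visible parts* $\mathrm{vis}(q)$ and $\mathrm{vis}(\gamma)$, obtained by erasing their hidden components. Here $\mathrm{vis}(\gamma)$ is a letter or the empty word $\varepsilon$, and $\flat$ is visible. Membership in $Env$ depends only on visible parts. The map vis extends letter by letter to configurations.

The *stack content is visible* if stack symbols have no hidden component. The *stack depth is visible* if $\mathrm{vis}(\gamma)\ne\varepsilon$ for all $\gamma$. Information is *perfect* if nothing is hidden.

The OPD is *stable* if the following holds for any two pairs (control state, top symbol) that have equal visible parts and both admit a transition. Each transition from one pair is matched by a transition of the same kind from the other, with the same visible parts of the target state and of the pushed symbol, if any.

The *computation tree* $T$ is the unwinding of the configuration graph from $(q_0,\flat)$. We write $x\sim y$ if the histories leading to the nodes $x$ and $y$ have the same sequence of visible parts. A *strategy tree* is a nonempty prefix-closed set $ST$ of nodes of $T$ that:

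- contains all children of each of its system nodes;
- contains some child of each of its environment nodes that is not a leaf of $T$;
- is closed under $\sim$.

PMC asks, given $\mathcal S$ and a formula $\varphi$, whether every strategy tree satisfies $\varphi$. Path quantifiers range over maximal paths.

### 2.2 Specifications

ACTL\* and ECTL\* consist of the CTL\* state formulas in positive normal form that use only $\mathsf A$, respectively only $\mathsf E$. Let **EFA\*** be the set of positive Boolean combinations of formulas
$$\theta,\qquad \mathsf{EF}\,\theta,\qquad \mathsf E\chi\qquad\qquad(\theta\in\mathrm{ACTL}^*,\ \chi\in \mathrm{LTL}).$$
Let **EFA** be its CTL part: $\theta$ is in ACTL, and $\chi$ is one temporal operator applied to propositional formulas. The formula $\varphi_0$ is in EFA.

## 3 Hardness results

The goal of this section is the following theorem.

**Theorem 1.** *For stable OPDs with visible stack depth and only environment configurations:*

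1. *PMC against the fixed formula $\varphi_0$ is 3EXPTIME-hard;*
2. *PMC against EFA\* is 4EXPTIME-hard.*

*Both statements hold even if the only hidden component of stack symbols is a mark $\natural$, which occurs at most once in each reachable stack.*

We first express acceptance by an alternating Turing machine as a problem about programs with a stack and a tape. We then turn such a program into an OPD.

**Preliminary step: programs and plans.** A *program* $\mathcal P$ is a finite directed graph of *locations*, each of which has an outgoing edge. An edge may carry a tape instruction (read $a$, write $a'$, move by $-1$, $0$ or $1$) and a stack instruction (push $a$ or pop $a$). There is a location *fail*. Some locations are *universal*, some are *queries*, and some pop edges are *serving*. The initial location is neither universal nor a query. It has no incoming edge, and its only outgoing edge has no instruction.

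The program runs with an initially empty stack and an initially blank cyclic tape of $m$ cells. A finite path from the initial location is *legal* if it avoids *fail*, every tape instruction reads the symbol under the head, and every instruction pop $a$ finds $a$ on top.

A *path tree* is a nonempty prefix-closed set of finite paths from the initial location that has no maximal element. An *$m$-plan* is a path tree $U$ of legal paths such that:

- **(P1)** if $u\in U$ ends in a universal location, then $ue\in U$ for every edge $e$ leaving that location;
- **(P2)** if $u\in U$ ends in a query, then for every cell of the stack after $u$, some extension of $u$ in $U$ pops that cell by a serving edge.

In (P2), the extension may depend on the cell. This is the source of the extra exponential.

Let $\mathcal T$ be an alternating Turing machine in which each non-halting configuration $C$ has two successors, $succ_1(C)$ and $succ_2(C)$. Configurations are words of a fixed length, and the $j$-th symbol of $succ_d(C)$ is a function $next_d(C(j-1),C(j),C(j+1))$. A special symbol $\bot$ stands beyond both ends.

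**Lemma 1.** *From $\mathcal T$ and an input $w$ one can build in polynomial time a program $\mathcal P$ with the following property. Let $m\geq2$ and $N=2^{2^m}>|w|$, and suppose that all computations of $\mathcal T$ on $w$ halt and stay within $N$ cells. Then $\mathcal T$ accepts $w$ iff $\mathcal P$ has an $m$-plan.*

*Proof.* Put $K=2^m$. The program first pushes a bottom marker and designates one tape cell as the origin. By going round the tape it can then set, increment and compare $m$-bit counters stored on two tracks. Thus it can push or pop exactly $K$ symbols, and recognize the $i$-th of them for a stored $i<K$. It is deterministic apart from the choices mentioned below, which are made by edges without instructions. It has a location *done* with an instruction-free loop.

*Main routine.* A *block* is a triple $t=(u_-,u,u_+)$, stored as one stack symbol, followed by $K$ bits. The bits encode the *number* of the block, which lies in $[0,N-1]$, with the least significant bit on top. The program pushes a sequence of configurations, each as a separator followed by blocks. It chooses triples and bits freely, but uses its finite control to go to *fail* unless the following hold:

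- each configuration starts with a block numbered $0$ and ends with its first block numbered $N-1$;
- in each triple, $u_-$ and $u_+$ are the middle symbols of the neighbouring blocks, or $\bot$ at the ends of the configuration;
- the middle symbols of each configuration contain exactly one machine state;
- the middle symbols of the first configuration spell the initial configuration on $w$, padded with blanks.

After each block the program enters a universal location. One edge from it resumes the main routine. A second edge starts the *number test*, unless the block is the first of its configuration. A third starts the *content test*, unless the block belongs to the first configuration.

When the main routine resumes after the last block of a configuration, it goes to *done* if the machine state is accepting, and to *fail* if it is rejecting. Otherwise it chooses $d\in\{1,2\}$, at a location that is universal iff the machine state is universal. It remembers $d$ and starts the next configuration.

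*Number test.* The program sets $i<K$ bit by bit, at universal locations, and pops the two topmost blocks. It goes to *done* if the following equivalence holds, and to *fail* otherwise: the two numbers differ in bit $i$ iff bits $0,\dots,i-1$ of the upper number are all $0$. All $K$ branches reach *done* iff the upper number is the lower one plus $1$ modulo $N$.

*Content test.* The program passes through a query and then sets $i<K$ bit by bit, at non-universal locations. It pops the top block, remembering its $i$-th bit $b$ and its middle symbol $u$. It then empties the stack and goes to *done*. All pops are serving, with one exception. The triple $t$ of a block of the preceding configuration is popped by a non-serving edge if that block has $i$-th bit $b$ and $next_d(t)\neq u$. The program can recognize this case because the bits of a block are popped before its triple.

Consider a block of the preceding configuration. If its number differs from that of the top block, its triple is served for a suitable $i$. If the numbers are equal, then for every $i$ its triple is served iff $next_d(t)=u$. So (P2) at this query requires that $next_d(t)=u$ for every block of the preceding configuration that has the same number as the top block. When this is the case, keeping all $K$ branches satisfies (P2).

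*Correctness.* Suppose that $\mathcal T$ accepts $w$. Take the paths that write correct encodings along an accepting strategy, together with all branches of all tests. They form an $m$-plan.

Conversely, let $U$ be an $m$-plan. By (P1) it contains all branches of the number test after each block, and these must reach *done*. Hence the blocks of each configuration are numbered $0,1,\dots,N-1$ in order. Since $U$ has no maximal element and always contains the resuming edge, each configuration begun in $U$ is completed on some path of $U$. By the content tests, each completed configuration other than the first is the $d$-successor of the preceding one.

No completed configuration is rejecting. Each existential one is followed in $U$ by some successor, and each universal one by both. Since all computations halt, $\mathcal T$ accepts $w$. ∎

**Construction of the OPD.** The environment selects edges of the program. The hidden part of the OPD checks that the selected paths form a plan.

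**Lemma 2.** *From a program $\mathcal P$ and a number $m$ in unary one can build in polynomial time an OPD, with all the restrictions of Theorem 1, that has a strategy tree satisfying $\mathsf{AG}(g\to\mathsf{EF}p)$ iff $\mathcal P$ has an $m$-plan.*

*Proof.* For each stack symbol $a$ of $\mathcal P$, the OPD has the symbols $a$ and $(a,\natural)$, both with visible part $a$. A control state consists of the last edge taken, which is visible, and a hidden *mode*. Initially the visible part is a start symbol and the mode is *idle*. All configurations are environment configurations.

In every mode, the OPD can take every edge $e$ leaving the current location. If $e$ pushes $a$, the OPD pushes $a$, except as stated below. If $e$ is a pop edge, the OPD pops whatever is on top. Otherwise the transition is internal. Modes change as follows.

- *idle* becomes *error* if $e$ enters *fail*, or if $e$ pops $a$ and the top symbol is not $a$. Otherwise it can stay *idle*, and it has three further options:
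  - if $e$ pushes $a$, push $(a,\natural)$ instead and become *marked*;
  - if $e$ enters a universal location, become $wait_f$ for any edge $f$ leaving that location;
  - if $e$ is the initial edge, become $watch(o,\text{blank})$ for any $o\in\mathbb Z_m$.
- *marked* persists until the marked symbol is popped. It then becomes *yes* if $e$ is serving, and *no* otherwise.
- $wait_f$ becomes *yes* if $e=f$, and *no* otherwise.
- $watch(o,a)$ follows one tape cell, where $a$ is its content and $o$ is the position of the head relative to it. It becomes *error* if $o=0$ and $e$ reads a symbol other than $a$. Otherwise $o$ and $a$ are updated according to $e$.
- *yes*, *no* and *error* persist.

The proposition $p$ holds exactly in mode *yes*. The proposition $g$ holds exactly in mode *error*, in the modes $wait_f$, and in mode *marked* when the current location is a query.

The OPD is stable, because every edge is available in every mode with the same visible effect. The depth is visible, and each computation pushes at most one mark. Two nodes are indistinguishable iff they have the same sequence of edges. Hence the strategy trees are exactly the sets
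$$ST_U=\{x : \text{the edge sequence of } x \text{ is in } U\},$$
where $U$ is a path tree.

Nodes in mode *error* satisfy $g$ and cannot reach $p$. The tree $ST_U$ has no such node iff all paths of $U$ are legal. Assume that this is so. A $wait_f$ node with edge sequence $u$ reaches $p$ in $ST_U$ iff $uf\in U$, so these nodes express (P1). If $u$ ends in a query, there is one *marked* node with edge sequence $u$ for each cell of the stack. It reaches $p$ in $ST_U$ iff some extension of $u$ in $U$ pops that cell by a serving edge. So these nodes express (P2). ∎

An LTL formula can monitor an exponentially longer tape.

**Lemma 3.** *From $\mathcal P$ and a number $n$ in unary one can build in polynomial time an OPD, with all the restrictions of Theorem 1, and an LTL formula $\psi$, such that some strategy tree satisfies $\mathsf A\psi\wedge\mathsf{AG}(g\to\mathsf{EF}p)$ iff $\mathcal P$ has a $2^n$-plan.*

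*Proof.* Replace each edge $e$ by a chain consisting of $e$ and then $n$ edges without instructions. This does not affect the existence of plans. Apply the construction of Lemma 2 without the *watch* modes. Add to the control a hidden bit $h$, chosen freely at each transition. Make $h$ and the name of the last edge available as propositions.

The values of $h$ at the $n$ positions after an original edge form the *tag* of that edge, a number in $\mathbb Z_{2^n}$. Consider two properties of a path.

- *count*: the tag of each original edge, plus the head move of that edge ($0$ if it has none), equals the tag of the next original edge.
- *cell*: among the edges that have a tape instruction and tag $0$, the first reads a blank, and each later one reads what the preceding one wrote.

Both have LTL formulas of polynomial size. For *count*, compare $\mathsf X^ih$ with $\mathsf X^{n+1+i}h$ for $1\le i\le n$, using the rules for binary increment and decrement. For *cell*, tag $0$ is expressed by $\bigwedge_i\mathsf X^i\neg h$, and a weak until leads to the next relevant edge. Let $\psi$ be $count\to cell$.

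Over a given infinite edge sequence, *count* holds iff the tags are the head positions relative to one tape cell, and every cell arises in this way. So $ST_U$ satisfies $\mathsf A\psi$ iff all tape instructions in $U$ read correctly. The remaining conditions on plans are checked as in Lemma 2. ∎

**Proof of Theorem 1.** By [CKS81], each language in 3EXPTIME is accepted by an always halting alternating machine in space $2^{2^m}$, with $m$ polynomial in the input length. By Lemmas 1 and 2, its complement reduces to PMC against $\varphi_0$. For 4EXPTIME take $m=2^n$ with $n$ polynomial, and use Lemmas 1 and 3 with the formula $\mathsf E\neg\psi\vee\varphi_0$. Both classes are closed under complement. ∎

The next proposition gives the other rows of the table.

**Proposition 1.** *PMC against $\varphi_0$ is EXPTIME-complete under perfect information, 2EXPTIME-complete with visible stack content, and undecidable for unrestricted OPDs.*

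*Proof.* The upper bounds are in [BMP10] and [ALMSV13]. For the lower bounds we use a theorem of [LLS84]. Alternating pushdown automata with a two-way input head and a work tape of length $s(n)\ge\log n$ accept exactly the languages in $\bigcup_c\mathrm{DTIME}(2^{2^{c\,s(n)}})$. Logarithmic tapes give EXPTIME, and polynomial tapes give 2EXPTIME.

Take such an automaton and an input. We may assume that branching moves touch neither the tapes nor the stack. View the automaton as a program without queries, storing the input position, and also the work tape if it is logarithmic, in the location. The universal locations are the *existential* branching states. Accepting states lead to *fail*, and other halting situations lead to *done*. A plan is then a way for the universal player to avoid acceptance forever, so one exists iff the input is not accepted.

Apply Lemma 2. Without queries no mark is needed, so the stack is visible. Without a tape the *watch* modes are not needed either. In that case we can also drop the *wait* modes, by making the configurations at universal locations system configurations. The remaining modes are determined by the edge sequence and can be made visible, which gives perfect information.

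For undecidability we reduce from universality of context-free grammars. From Greibach normal form one obtains a pushdown automaton that spends a fixed number of transitions on each letter. Allow it to move to a rejecting sink at any time. The OPD simulates this automaton and has only environment configurations. It hides the whole stack, and shows only the current letter and the number of transitions spent on it. The environment supplies letters or an end marker. After the end marker, accepting runs loop in a state labeled $g$, and all other runs loop in a state labeled $p$. The initial state is never revisited and is labeled $g$. No other state is labeled.

A strategy tree satisfies $\mathsf{AG}(g\to\mathsf{EF}p)$ iff it completes at least one word and completes no word of the language. Such a tree exists iff the grammar is not universal. ∎

## 4 Decidability results

We now prove the matching upper bounds.

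**Theorem 2.** *For OPDs with visible stack depth, PMC is in 3EXPTIME against EFA and against each fixed EFA\* formula. It is in 4EXPTIME against EFA\*.*

We first recall stair conditions and solve a class of pushdown games with stack rewriting. We then reduce PMC to these games.

**Stair parity conditions.** In an infinite sequence of pushdown configurations, a position is a *step* if no later position has a smaller stack height. There are always infinitely many steps. Given priorities in $\mathbb N$ on the control states, the *stair parity condition* holds if the largest priority occurring at infinitely many steps is even.

A *visibly pushdown automaton* (VPA) has its input letters divided into calls, returns and internal letters. It pushes one symbol on a call, pops one on a return, and otherwise leaves the stack alone [AM04]. We use two results of [LMS04].

- **(S1)** A nondeterministic Büchi VPA can be converted in exponential time into an equivalent deterministic VPA with a stair parity condition.
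- **(S2)** The winner of a pushdown game with a stair parity condition can be computed in exponential time.

The players are called Eve and Adam. All our games have Borel winning conditions and are therefore determined [Mar75].

### 4.1 Pushdown games with reshuffling

A *reshuffle game* $G$ has a finite set $R$ of control states with priorities, and finite sets of *public letters*, *private letters* and *links*. One link $s_{in}$ is initial. Each public letter $\kappa$ comes with a set $L_\kappa$ of triples (link, private letter, link).

A position is a pair $(r,b_1\cdots b_k)$, where $r\in R$ and each $b_i=(\kappa_i,\gamma_i)$ consists of a public and a private letter. Play starts in a given control state with the empty stack. There are four kinds of control states.

- At a *choice state*, its owner selects the next control state from a given nonempty set.
- At a *push state*, a given symbol is pushed and a given state is entered.
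- At a *pop state* $r$, the top symbol $b$ is removed and a given state $r\cdot b$ is entered.
- A *reshuffle state* $r$ comes with a set $J_r$ of pairs (link, control state). Adam selects links $s_0,\dots,s_k$, private letters $\gamma'_1,\dots,\gamma'_k$ and a state $r'$ such that
$$s_0=s_{in},\qquad (s_{i-1},\gamma'_i,s_i)\in L_{\kappa_i}\ \ (1\le i\le k),\qquad (s_k,r')\in J_r .$$
The new position is $(r',(\kappa_1,\gamma'_1)\cdots(\kappa_k,\gamma'_k))$.

If no move is possible, Adam loses. Eve wins an infinite play iff it satisfies the stair parity condition.

**Theorem 3.** *The winner of a reshuffle game can be computed in doubly exponential time.*

*Proof.* We build a pushdown game $G'$ of exponential size, with a stair parity condition, that Adam wins iff he wins $G$. The theorem then follows from (S2). In $G'$, Adam does not write the new private letters. He claims a set of pop states from which he would win on the new stack, and reveals letters only when Eve disputes the claim.

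*The game $G'$.* A *main position* is a position $(r,b_1\cdots b_k)$ of $G$, together with a *floor* $j\le k$ and a *claim* $W$, which is a set of pop states. Initially $j=0$ and $W=\emptyset$. Choices, pushes, and pops with $k>j$ are as in $G$. At a pop state $r$ with $k=j$ the play stops, and Adam wins iff $r\in W$.

At a reshuffle state $r$ with stack height $k$, a *negotiation* takes place.

- **Opening.** Adam picks $(s_k,r')\in J_r$ and a claim $W_k$. Eve may *accept*, and then play resumes in state $r'$ with the same stack, floor $k$ and claim $W_k$. Otherwise stage $k$ begins.
- **Stage $i\ge1$.** The top symbol, whose public letter is $\kappa_i$, is popped. Adam picks $\gamma'_i$ and $s_{i-1}$ with $(s_{i-1},\gamma'_i,s_i)\in L_{\kappa_i}$, and a claim $W_{i-1}$. Eve may *exit* with some $r''\in W_i$, and then play resumes in state $r''\cdot(\kappa_i,\gamma_i')$ with floor $i-1$ and claim $W_{i-1}$. Otherwise stage $i-1$ begins.
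- **Stage 0.** The play stops, and Adam wins iff $s_0=s_{in}$ and $W_0=\emptyset$.

Adam loses if he has nothing to pick. Main positions keep their priorities, and positions inside negotiations have priority $0$.

To implement the floor, keep a bit in the control that says whether $k=j$. It is saved at pushes, restored at pops, and set at the end of each negotiation. A negotiation needs to store only two claims and a bounded number of links, letters and states. Stopped plays can be sent to sinks of suitable priority. So $G'$ is a pushdown game of size $2^{O(|G|)}$.

*Comparing plays.* A position of $G$ *matches* a main position of $G'$ if they have the same control state, the same public letters, and the same private letters above the floor.

**Claim.** Let $\pi$ and $\pi'$ be infinite plays of $G$ and $G'$. Delete the negotiations from $\pi'$. Delete some finite segments from $\pi$, each immediately followed by a retained position whose height is smaller than all heights in the segment. If the remaining sequences match position by position, then $\pi$ and $\pi'$ have the same winner.

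Indeed, in both plays a deleted position is at least as high as the next retained one. So a retained position is a step of its play iff it is a step of the remaining sequence. The retained steps of the two plays therefore correspond, and there are infinitely many of them. The deleted positions of $\pi$ are not steps, and those of $\pi'$ have priority $0$. This proves the claim.

*If Adam wins $G$, he wins $G'$.* Let $f$ be a winning strategy in $G$. While playing $G'$, Adam maintains a finite play $\pi$ consistent with $f$ whose last position matches the current main position. Ordinary moves are copied between the games.

At a reshuffle state, $f$ supplies links $s_i$, a state $r'$, and a new stack $b'_1\cdots b'_k$ with $b'_i=(\kappa_i,\gamma'_i)$. Let $\pi^+$ be $\pi$ extended by this move. For $0\le i\le k$, let $W_i$ consist of the pop states $r''$ for which some possibly empty continuation of $\pi^+$:

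- is consistent with $f$ and performs no reshuffle;
- stays at heights at least $i$;
- ends in $(r'',b'_1\cdots b'_i)$.

Since $f$ is winning, $W_0=\emptyset$. Adam negotiates with these data, so he wins if stage 0 is reached. If Eve accepts, he replaces $\pi$ by $\pi^+$. If she exits at stage $i$ with $r''$, he extends $\pi^+$ by a continuation witnessing $r''\in W_i$, and then by the pop of $b'_i$. In both cases the positions match again.

Suppose that the play stops at a pop state $r$ on floor $j$. This cannot happen before the first reshuffle, since Adam would then lose $\pi$. After a reshuffle, the claim is the set $W_j$ of the latest one, and $\pi$ itself witnesses $r\in W_j$. So Adam wins. If the play never stops, the Claim applies, with the inserted continuations as the deleted segments, and he wins again.

*If Adam wins $G'$, he wins $G$.* Let $f'$ be a winning strategy in $G'$. While playing $G$, Adam maintains a *shadow play* of $G'$, consistent with $f'$, that ends in a matching position. Ordinary moves are copied.

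At a reshuffle state, he runs $f'$ through the negotiation $\nu$ in which Eve neither accepts nor exits. This yields $r'$ and all the $s_i$, $\gamma'_i$ and $W_i$. Since $f'$ is winning, $s_0=s_{in}$ and $W_0=\emptyset$. These data thus define a legal reshuffle, which he plays. In the shadow play he lets Eve accept.

Suppose that the real play reaches a pop state $r$ at a height equal to the current floor $j$. The shadow play stops, so $r$ belongs to the current claim. The initial claim is empty, so there has been a reshuffle. For the latest one we have $r\in W_j$, and hence $j\ge1$. Adam cuts the shadow play back to that reshuffle state, follows $\nu$ up to stage $j$, and lets Eve exit there with $r$. The new shadow play is consistent with $f'$. The real symbol at height $j$ is still $(\kappa_j,\gamma'_j)$, so the positions match after the real pop.

In particular, the real play never gets stuck. Each cut lowers the floor, so each reshuffle is followed by only finitely many cuts before the next one. No cut goes back beyond the latest reshuffle state. Hence the shadow plays converge to an infinite play consistent with $f'$.

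For each reshuffle that leads to a cut, consider its last cut, made at height $j$, say. Delete the real positions from just after the reshuffle up to the pop state of that cut. They have heights at least $j$, and the next position has height $j-1$. By the Claim, Adam wins the real play. ∎

### 4.2 From module checking to reshuffle games

Fix an OPD $\mathcal S$ with visible stack depth. We decide whether some strategy tree satisfies
$$\Phi=\eta_0\wedge\mathsf{AG}\,\eta\wedge\mathsf A\psi\qquad(\eta_0,\eta\in\mathrm{ECTL}^*,\ \psi\in\mathrm{LTL}).$$

**Normal form.** We may assume the following.

- **(N1)** Labels and membership in $Env$ depend only on the control state.
- **(N2)** A control state that has a pop transition has one for every symbol of $\Gamma$, and is never reached with the empty stack.
- **(N3)** Every reachable configuration has a successor.

For (N1) and (N2), keep the top symbol in the control, where its visible part remains visible. A push stores the previous top symbol, using a fresh visible symbol for $\flat$. A pop reloads it, and popping $\flat$ becomes an internal transition. This changes neither the labeled computation tree nor $\sim$.

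For (N3), send each control state without transitions to a looping sink that has a fresh visible part and a fresh label $dead$. The new strategy trees are the old ones with an infinite dead chain below each leaf. In formulas, conjoin $\neg dead$ to the last argument of each strong next and until, and disjoin $dead$ to the last argument of their duals. This translation is linear and preserves both EFA and EFA\*.

As in [Boz11], the *observation* of a transition consists of its kind, the visible part of its target and, for a push, the visible part of the pushed symbol. Observations form an alphabet $\Sigma$, in which pushes are calls and pops are returns. Let $obs(x)\in\Sigma^*$ be the word of observations leading to the node $x$. Since the depth is visible and $\flat$ is never popped,
$$x\sim y\iff obs(x)=obs(y).$$

**Automata for existential formulas.** We use the standard translation of [KVW00] in the following form. There is a finite set $Z$ with a subset $F$. For each $z\in Z$ and each label $a$ of $\mathcal S$, there is a nonempty family $\rho(z,a)$ of nonempty subsets of $Z$.

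In a tree without leaves, a round of the *evaluation game* from $(x,z)$ goes as follows. Eve picks $Y\in\rho(z,a)$, where $a$ is the label of $x$. Adam picks $z'\in Y$. Eve picks a child $x'$ of $x$, and play continues from $(x',z')$. Eve wins if $F$ is visited infinitely often. For $\zeta\in\{\eta_0,\eta\}$ there is a state $z_\zeta$ such that Eve wins from $(x,z_\zeta)$ iff $x$ satisfies $\zeta$ in that tree.

To obtain these data, write $\zeta$ as $\mathsf E\zeta$. For each occurrence of a subformula $\mathsf E\chi$, take a Büchi word automaton for $\chi$, with initial state $z_{\mathsf E\chi}$, that treats the maximal $\mathsf E$-subformulas of $\chi$ as propositions. The sets $Z$ and $F$ collect the states and the accepting states of these automata. To form a member of $\rho(z,a)$, choose a set $H$ of such subformulas and a transition from $z$ to some $z'$ on $a\cup H$. Then unite $\{z'\}$ with one member of $\rho(z_{\zeta'},a)$ for each $\zeta'\in H$. Finally, add an accepting sink $\top$, and a rejecting sink that is used wherever a family would be empty.

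Correctness follows by induction, because the subformulas occur positively and a play changes automaton only finitely often. The size is exponential in $|\eta_0|+|\eta|$ and polynomial in $|\mathcal S|$.

**The challenge game.** This game is played on the full computation tree $T$ and starts from $(\text{root},z_{\eta_0})$. At a position $(x,z)$, Adam selects one of three kinds of round.

- *Continue:* one round of the evaluation game is played from $(x,z)$.
- *Restart:* Adam picks $y\sim x$, and one round of the evaluation game is played from $(y,z_\eta)$.
- *System move:* Adam picks a system node $y\sim x$ and a child $y'$ of $y$. The new position is $(y',\top)$.

A round ending in $(x',z')$ *emits* a pair $(\sigma,\beta)$. Here $\sigma$ is the last letter of $obs(x')$. The bit $\beta$ is $1$ iff $z'\in F$ or the round is a restart or a system move. The emitted letters $\sigma$ always spell the observation of the current node.

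Call $o\in\Sigma^\omega$ *safe* if every path of $T$ with observation $o$ satisfies $\psi$. Eve wins a play if its emitted observation is safe and $\beta=1$ infinitely often.

**Lemma 4.** *Eve wins the challenge game iff some strategy tree satisfies $\Phi$.*

*Proof.* Let $ST$ satisfy $\Phi$. Eve follows a winning strategy for the evaluation game in $ST$, and takes a new one at each restart and after each system move. This is possible because $ST$ is closed under $\sim$ and under children of system nodes, its root satisfies $\eta_0$, and all its nodes satisfy $\eta$.

If Adam eventually always continues, then $F$ is visited infinitely often. So in every case $\beta=1$ infinitely often. Each prefix of the emitted observation $o$ is the observation of a node of $ST$. Hence every path with observation $o$ lies in $ST$, and $o$ is safe.

Conversely, let $f$ be a winning strategy for Eve. Let $O$ be the set of observations emitted by finite plays consistent with $f$, and put
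$$ST=\{y\in T: obs(y)\in O\}.$$
This set is prefix-closed and closed under $\sim$, and it contains every node visited by such a play.

Let $y\in ST$, and take a play consistent with $f$ that ends at some $x\sim y$. If $y$ is a system node, the possible system moves show that all its children are in $ST$. In any case, a restart at $y$ shows that some child is in $ST$. So $ST$ is a strategy tree.

If Adam restarts at $y$ and then always continues, $f$ yields a winning strategy for the evaluation game in $ST$ from $(y,z_\eta)$. So $ST$ satisfies $\mathsf{AG}\eta$. If he always continues from the beginning, the same argument gives $\eta_0$.

Finally, take a path of $ST$, with observation $o$. The finite plays consistent with $f$ that emit a prefix of $o$ form an infinite tree. This tree is finitely branching, because each $\sim$-class is finite. By König's lemma, some infinite play consistent with $f$ emits $o$. So $o$ is safe, and the path satisfies $\psi$. ∎

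**Lemma 5.** *Let $B$ be a nondeterministic Büchi automaton for $\neg\psi$. A reshuffle game with the same winner as the challenge game can be built in time exponential in $|\mathcal S|+|B|+|\eta_0|+|\eta|$.*

*Proof.* *The winning condition.* An emitted word is winning for Adam iff it has finitely many bits $1$ or its observation is not safe. A nondeterministic Büchi VPA of size polynomial in $|\mathcal S|+|B|$ recognizes this condition. For the second case, it guesses a path of $\mathcal S$ with the given observation and runs $B$ on its labels. Apply (S1), make the result total, and add $1$ to all priorities. This gives a deterministic stair parity VPA $\mathcal A$ of exponential size for Eve's condition.

*The environment's knowledge.* Factor $obs(x)$ as $u_0c_1u_1\cdots c_ku_k$, where the $c_i$ are the unmatched calls and the $u_i$ are well matched. Let $M_i$ be the set of pairs $(s,t)\in Q^2$ such that some computation with observation $u_i$ leads from control state $s$ to control state $t$. Such a computation neither reads nor changes the stack on which it starts. For $M\subseteq Q^2$ and a call $c$, put
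$$L(M,c)=\{(s,\gamma,s') : \text{for some } t,\ (s,t)\in M \text{ and } t\xrightarrow{\mathrm{push}(\gamma)}s' \text{ is a transition with observation } c\}.$$

Cutting a computation just after each unmatched push, and conversely concatenating such pieces, gives the following description. The configurations of the nodes $y\sim x$ are exactly the $(q',\flat\gamma'_1\cdots\gamma'_k)$ for which there are $s_0,\dots,s_k\in Q$ with
$$s_0=q_0,\qquad (s_{i-1},\gamma'_i,s_i)\in L(M_{i-1},c_i)\ \ (1\le i\le k),\qquad (s_k,q')\in M_k.\tag{1}$$

As in [AM04], these relations can be maintained deterministically. Keep $M=M_k$ in the control and the pairs $(M_{i-1},c_i)$ on the stack. Initially $M$ is the identity.

- On an internal letter $\sigma$, compose $M$ with the internal transitions that have observation $\sigma$.
- On a call $c$, push $(M,c)$ and reset $M$ to the identity.
- On a return $\sigma$, pop a pair $(M',c)$. The new relation consists of the $(s,q')$ for which there are $(s,\gamma,s')\in L(M',c)$, $(s',t)\in M$, and a transition $t\xrightarrow{\mathrm{pop}(\gamma)}q'$ with observation $\sigma$.

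*The game.* The private letters are the symbols of $\Gamma$. The links are the states of $Q$, and the initial link is $q_0$. A public letter is a triple $\kappa=(M,c,\xi)$, where $\xi$ is a stack symbol of $\mathcal A$, and $L_\kappa=L(M,c)$.

Suppose that the challenge game is at $(x,z)$, that $x$ has configuration $(q,\flat\gamma_1\cdots\gamma_k)$, and that $\mathcal A$ has reached the configuration $(a,\xi_1\cdots\xi_k)$ on the emitted word. We represent this by the control state $(q,z,M_k,a)$ and the stack whose $i$-th symbol is $((M_{i-1},c_i,\xi_i),\gamma_i)$.

By (1), picking the configuration of a node $y\sim x$ is a reshuffle. Its set $J$ pairs a link $s$ with the control states in which $q$ is replaced by some $q'$ with $(s,q')\in M_k$. A system move is offered iff $q$ is a system state, since indistinguishable nodes have the same status.

The rest of a round consists of finite choices, one transition of $\mathcal S$, and the updates of $M$ and $\mathcal A$. Together these need at most one push or pop. For a pop, the player first decides to pop and selects the transition once the symbol has been removed, which (N2) permits. Nodes with the same observation and the same configuration offer the same moves and emissions. So strategies transfer between the two games in both directions.

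Give the positions between rounds the priority of the state of $\mathcal A$, and give all other positions priority $0$. Inside a round, the height equals the height at its beginning or at its end. So a position between rounds is a step of the play iff it is a step of the run of $\mathcal A$, and the winning conditions agree. All components have at most exponential size. ∎

**Proof of Theorem 2.** Put the specification in conjunctive normal form over its constituents $\theta$, $\mathsf{EF}\theta$ and $\mathsf E\chi$. There are at most exponentially many clauses, each of linear size, and they can be checked separately. Since $\mathsf{EF}$ and $\mathsf E$ distribute over disjunction, each clause is equivalent to a formula
$$\theta_0\vee\mathsf{EF}\theta\vee\mathsf E(\chi_1\vee\dots\vee\chi_l).$$
Its negation has the form $\Phi$, with $\neg\psi=\chi_1\vee\dots\vee\chi_l$. By Lemmas 4 and 5 and Theorem 3, the clause can be checked in time triply exponential in $|\mathcal S|+|B|+|\theta_0|+|\theta|$.

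For a fixed formula, $B$ has a constant number of states. For EFA, each $\chi_i$ has an automaton with a constant number of states, so $B$ has polynomial size over the labels of $\mathcal S$. For EFA\*, $B$ has at most exponential size. The three bounds follow. ∎

Theorems 1 and 2 together answer our question.

**Corollary 1.** *For OPDs with visible stack depth, PMC is 3EXPTIME-complete against the fixed formula $\varphi_0$ and against EFA, and 4EXPTIME-complete against EFA\*. The same holds for the subclass of stable OPDs with only environment configurations.*

## 5 Conclusion

For the formula $\varphi_0$, hiding stack symbols while showing the depth costs exactly one exponential, and a single hidden mark already incurs that cost. By the time hierarchy theorem, the increase is unconditional.

Theorem 2 covers only those formulas of the EF-fragment that belong to EFA, so it does not settle the question that [Boz11] raises about that whole fragment. Our results also suggest a further question. Is there a fixed CTL formula for which PMC with visible stack depth is decidable but not in 3EXPTIME?
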